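# Jump noise can destroy uniqueness in the HJBI equations for Nash equilibria

Claude

*Autonomous unpublished manuscript*

#### Abstract

Mataramvura and Øksendal used a Riccati equation to find a Nash equilibrium of a finite horizon game between two companies driven by pure jump Lévy noise. We ask whether the HJBI equations of this game have other regular solutions, i.e. solutions on the positive quadrant which, after normalization, are smooth with bounded derivatives in logarithmic coordinates. There are none without noise, with compound Poisson noise, or with nondegenerate stable-like noise of index above one. For nondegenerate noise with small jumps of Cauchy type we find an explicit threshold. Suppose that the geometric mean of the two Riccati coefficients exceeds it at a point where its derivative in the time to go is negative. Then there is a continuum of regular solutions, whose equilibria pay both companies more than the Riccati equilibrium does. Apart from one borderline case, which cannot occur for symmetric companies, this condition is also necessary. In an explicit example uniqueness fails exactly when the noise intensity lies in the interval $(18/5,\,50/\pi)$.

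Key words: stochastic differential game, Nash equilibrium, HJBI equation, Lévy process, Riccati equation, non-uniqueness.

Mathematics Subject Classification (2020): 91A15, 91A23, 60G51, 35A02, 35R09

## 1 Introduction

The paper [9] proves a verification theorem for Nash equilibria of jump diffusion games, in terms of Hamilton-Jacobi-Bellman-Isaacs (HJBI) equations. It then applies the theorem to an investment game between two companies, where a quadratic guess reduces the equations to a Riccati system [9, Example 5.3 and Theorem 5.4]. In a zero-sum game a verified solution is the value function, so it is unique. For Nash equilibria this argument is not available. We study how far the result for the two companies can be improved to a uniqueness statement.

Noise is usually expected to help uniqueness. Here it can do the opposite, even among smooth solutions and even when the noiseless game has only one such solution. The reason is that the players' reactions to each other amplify a ripple in the value functions, at a rate proportional to its frequency. Noise of Cauchy type damps it at a rate of the same order. If the balance shifts from amplification to damping as the time to go increases, the ripple forms a short pulse. We construct infinitely many pulses accumulating at the terminal time, each set off by those nearer to that time.

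The paper is organized as follows. Section 2 describes the game and poses the problem (Problem 2.4). Section 3 gives conditions for uniqueness (Theorem 3.2). Section 4 contains the main result, the construction of new equilibria for noise of Cauchy type (Theorem 4.1). In Section 5 we combine the two into an exact criterion for symmetric companies and give an example.

## 2 The game model

Let $\eta_j(s)=\int_0^s\int_{\mathbb R}z\,\tilde N_j(dr,dz)$, $j=1,2$, be independent pure jump Lévy martingales with Lévy measures $\nu_j$. Let $\sigma=(\sigma_{ij})$ be a constant $2\times2$ matrix with columns $\sigma_j$. We assume throughout that

$$\int_{\mathbb R}(z^2+z^4)\,\nu_j(dz)<\infty,\qquad 1+\sigma_{ij}z>0\quad\text{for }\nu_j\text{-a.a. }z .$$

Company $i$ chooses an investment rate $\theta_i$, and its size satisfies

$$dX_i(s)=\theta_i(s)\,ds+X_i(s^-)\sum_{j=1}^2\sigma_{ij}\,d\eta_j(s).\tag{2.1}$$

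The solvency region $\mathcal S$ is given by $s<T$, $x_1>0$, $x_2>0$, and $\tau_{\mathcal S}$ is its exit time. With constants $\alpha_i,\gamma_i>0$, company $i$ maximizes

$$J_i(s,x)=E^{s,x}\Big[-\int_s^{\tau_{\mathcal S}}\alpha_i\theta_i^2X_{3-i}^2\,dr+\gamma_i(X_1^2X_2^2)(\tau_{\mathcal S})\Big].\tag{2.2}$$

A pair of Markov controls is admissible if (2.1) has a unique strong solution and the expected costs are finite. Let $A^{\theta_1,\theta_2}$ be the generator of $(s,X(s))$. The HJBI equations are

$$\max_{\theta_1}\{A^{\theta_1,\hat\theta_2}\varphi_1-\alpha_1\theta_1^2x_2^2\}=0,\qquad \max_{\theta_2}\{A^{\hat\theta_1,\theta_2}\varphi_2-\alpha_2\theta_2^2x_1^2\}=0,\tag{2.3}$$

where $\hat\theta_i(s,x)$ are the maximum points, and $\varphi_i=\gamma_ix_1^2x_2^2$ at exit. We substitute

$$\varphi_i(s,x)=\alpha_ix_1^2x_2^2\,v_i(t,y),\qquad t=T-s,\quad y_i=\log x_i^2,\tag{2.4}$$

and write $\partial_i=\partial/\partial y_i$, $D_i=1+\partial_i$. Then $\hat\theta_i=x_iD_iv_i$, and (2.3) becomes

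$$\partial_tv=Lv+Q(v,v),\qquad v_i(0,y)=\gamma_i/\alpha_i .\tag{2.5}$$

Here $Q$ is the symmetric bilinear map with

$$Q(v,v)=\big((D_1v_1)^2+2D_2v_2\,D_2v_1,\ \ (D_2v_2)^2+2D_1v_1\,D_1v_2\big),$$

and

$$Lv(y)=\sum_j\int\Big\{\omega_j(z)v(y+h_j(z))-v(y)-2z\sum_i\sigma_{ij}D_iv(y)\Big\}\nu_j(dz),$$

where $\omega_j(z)=\prod_i(1+\sigma_{ij}z)^2$ and $h_j(z)=(2\log(1+\sigma_{ij}z))_{i=1,2}$.

**Definition 2.1** A *regular solution* is a solution $v\in C^\infty([0,T]\times\mathbb R^2;\mathbb R^2)$ of (2.5) which is bounded together with each of its derivatives.

**Proposition 2.2** *If $v$ is a regular solution, then $\hat\theta_i=x_iD_iv_i$ is a Nash equilibrium with payoffs (2.4).*

Proof. By [9, Theorem 5.2], a solution $\varphi_i\in C^2(\mathcal S)\cap C(\bar{\mathcal S})$ of (2.3) with the given exit values gives a Nash equilibrium with payoffs $\varphi_i$ under three conditions: $\hat\theta$ is admissible, the state exits through $\partial\mathcal S$, and for each admissible pair the values of $\varphi_i$ at stopping times up to $\tau_{\mathcal S}$ are uniformly integrable.

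The second condition holds because jumps preserve signs. The process $Z=X_1X_2$ satisfies
$$dZ=(\theta_1X_2+\theta_2X_1)\,ds+Z(s^-)\,d\eta$$
for a square integrable Lévy process $\eta$. Hence finite expected costs imply $E[\sup Z^2]<\infty$, which gives the third condition. Under $\hat\theta$ the process $(\log X_i^2)_{i=1,2}$ has bounded Lipschitz drift and additive noise, so there is a unique strong solution. Since $|\hat\theta_i|\le Cx_i$, the costs are finite by Gronwall's inequality. $\square$

Put $a=L1=\sum_j\int\{\omega_j-1-2z(\sigma_{1j}+\sigma_{2j})\}\,d\nu_j$. The solution found in [9] is $\bar v=(k_1(t),k_2(t))$, where

$$k_1'=k_1(a+k_1+2k_2),\qquad k_2'=k_2(a+k_2+2k_1),\qquad k_i(0)=\gamma_i/\alpha_i .$$

As there, we assume that it does not explode on $[0,T]$. (In [9] the sizes may have either sign. We work on the positive quadrant, which the equilibrium paths never leave, and we do not claim that our $\varphi_i$ are $C^2$ across the axes.)

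Define

$$k=\sqrt{k_1k_2},\qquad M=\sup\{k(t):\ t\in[0,T],\ k'(t)<0\},\qquad \sup\emptyset=0 .$$

With $S=k_1+k_2$ we have $k'=k(a+\frac32S)$ and $S'\le S(a+\frac32S)$. Therefore

$$k'(t_1)<0\quad\Longrightarrow\quad k'(t)<0\ \text{ for all }t\in[t_1,T].\tag{2.6}$$

**Definition 2.3** The noise is of *Cauchy type* if $\det\sigma\ne0$ and there are $c_1,c_2>0$ such that

$$\int_{|z|\le1}|z|^{1/2}\,\big|\nu_j(dz)-c_jz^{-2}dz\big|<\infty,\qquad j=1,2 .$$

In this case we put

$$\ell(\xi)=2\pi\sum_jc_j|\xi\cdot\sigma_j|,\qquad k_*=\tfrac12\min_{\lambda>0}\ell(\lambda,-1/\lambda)>0 .$$

Adding compound Poisson jumps may change $a$, but it does not change $k_*$.

**Problem 2.4** *Decide when $\bar v$ is the only regular solution.*

For the relation between Riccati equations and linear feedback equilibria see [15]. For deterministic games, uniqueness among analytic strategies was proved in [13], while the equations are generically ill-posed in dimension above one [1], [3]. Multiple feedback equilibria are known for infinite horizons [16], [2]. With nondegenerate Brownian noise the equations are parabolic; see [7], [18] and, for a recent study of uniqueness, [17]. For the restoration of uniqueness by noise in mean field games see [6]. We know of no earlier finite horizon game in which noise turns one smooth solution of the HJBI equations into many.

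The closest results concern partial differential equations. Smooth non-uniqueness for Cauchy problems is due to Pliś [14], among others, and to Métivier [10] for nonlinear analytic systems. Their equations are built for the purpose, whereas (2.5) is given. The construction in [4] for $2\times2$ conservation laws gives continuous solutions, which corresponds to $C^1$ value functions.

We borrow several ideas. Time windows accumulating at the initial time occur in [14]. Creating a low frequency from the square of a high one goes back to Nash [12], and a cascade of such steps gives non-uniqueness for the Navier-Stokes equations in [5]. Lemma 4.2 rests on a subelliptic estimate of Hörmander's type [8], the final iteration is of Nash-Moser type [11], and Theorem 3.2 uses Carleman's method.

## 3 A uniqueness theorem for the HJBI equations

We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and use the same letter for a symbol and its Fourier multiplier. The letters $c,C$ denote positive constants which may change from line to line.

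The symbol of $L$ is $a-\psi(\xi)$, where

$$\psi(\xi)=\sum_j\int\big\{\omega_j(1-e^{\mathrm i\xi\cdot h_j})+2\mathrm iz\,\xi\cdot\sigma_j\big\}\,d\nu_j .$$

Fix $z_0\in(0,1]$ with all $|\sigma_{ij}|z_0\le\frac12$. Put
$$\psi_1=\sum_j\int_{|z|>z_0}\omega_j(1-e^{\mathrm i\xi\cdot h_j})\,d\nu_j,\qquad \psi_0=\psi-\psi_1.$$
Both have nonnegative real part, and $\psi_1$ is the Fourier transform of a finite signed measure. For $|z|\le z_0$ we have $\omega_j=1+O(|z|)$ and $h_j=2z\sigma_j+O(z^2)$. So $\psi_0$ is smooth, and its derivatives of positive order are $O(\langle\xi\rangle)$.

**Lemma 3.1** *For noise of Cauchy type, $\psi_0$ is Lipschitz and $\operatorname{Re}\psi=\ell+O(\langle\xi\rangle^{1/2})$.*

Proof. Fix $j$ and put $\vartheta(z)=\xi\cdot h_j(z)$. Then $\vartheta'=(A+Bz)\omega_j^{-1/2}$, with $A=2\xi\cdot\sigma_j$ and $B=2\sigma_{1j}\sigma_{2j}(\xi_1+\xi_2)$. On $|z|\le z_0$,
$$1-\cos\vartheta\le C|\xi|^{1/2}|z|^{1/2},\qquad|\cos\vartheta-\cos Az|\le C\min(1,|\xi|z^2).$$
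With an error $O(\langle\xi\rangle^{1/2})$ we may therefore replace $\omega_j\,d\nu_j$ by $c_jz^{-2}dz$, and then $\vartheta$ by $Az$. Since $\int_{\mathbb R}(1-\cos Az)z^{-2}dz=\pi|A|$, the second claim follows.

Up to a bounded term, the contribution of $\nu_j$ to $\nabla\psi_0$ is a constant vector times
$$\int_{-z_0}^{z_0}(e^{\mathrm i\vartheta(z)}-1)\,\frac{dz}z .$$
Put $R=|A|+|B|^{1/2}$. The set $|z|\le1/R$ contributes $O(1)$, because $|\vartheta|\le CR|z|$ there. So does the set $|A|/2\le|Bz|\le2|A|$, which has bounded measure for $dz/|z|$. What remains is a symmetric union of at most four intervals, over which $1/z$ integrates to zero. On these intervals $|\vartheta'|\ge c(|A|+|Bz|)\ge cR$ and $|\vartheta''|\le C|\vartheta'/z|$. An integration by parts gives $O(1)$ again. $\square$

A function $v=\bar v+w$ solves (2.5) if and only if

$$Pw=Q(w,w),\quad w(0)=0,\qquad\text{where }PV=\partial_tV-LV-2Q(\bar v,V).\tag{3.1}$$

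We have $Q(\bar v,V)=(k_1D_1+k_2D_2)V+(k_1D_2V_2,\,k_2D_1V_1)$. Let $\rho_j=\sqrt{1+\mathrm i\xi_j}$ (principal branch) and use the coordinates

$$V_\pm=\rho_1V_1/\sqrt{k_1}\pm\rho_2V_2/\sqrt{k_2}.\tag{3.2}$$

In these coordinates

$$P=\partial_t-\operatorname{diag}(m_+,m_-)-\Gamma(t),\qquad m_\pm=-\psi+2\mathrm i(k_1\xi_1+k_2\xi_2)\pm2k\rho_1\rho_2,\tag{3.3}$$

where the matrix $\Gamma(t)$ is bounded and independent of $\xi$. Since $|\arg\rho_j|<\pi/4$ and $\rho_j=\sqrt{\mathrm i\xi_j}+O(1)$,

$$\operatorname{Re}m_\pm=-\operatorname{Re}\psi\pm2k\operatorname{Re}(\rho_1\rho_2),\qquad 0<\operatorname{Re}(\rho_1\rho_2)=\sqrt{(-\xi_1\xi_2)^+}+O(\langle\xi\rangle^{1/2}).\tag{3.4}$$

**Theorem 3.2 (Uniqueness of regular solutions)** *The function $\bar v$ is the only regular solution in each of the following cases:*

(i) *$k$ is nondecreasing on $[0,T]$;*

(ii) *$\nu_1$ and $\nu_2$ are finite, possibly zero;*

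(iii) *$\det\sigma\ne0$, and $\nu_j(dz)\ge c|z|^{-1-\beta}dz$ near $0$ for $j=1,2$ and some $\beta>1$;*

(iv) *the noise is of Cauchy type, and either $M<k_*$, or $M=k_*$ and $k'(0)<0$.*

Proof. We first prove uniqueness under either of two conditions, with bounds uniform in $\xi$:

(A) $\operatorname{Re}m_\pm=k\,n_\pm+O(1)$, where $n_\pm(t,\xi)$ is continuous and nondecreasing in $t$;

(B) $\int_{t'}^t\operatorname{Re}m_\pm(r,\xi)\,dr\le C$ for $0\le t'\le t\le T$.

(I) Let $\bar v+w$ be a regular solution and let $\|\cdot\|$ be the supremum norm in $y$. The interpolation inequality $\|w\|_{C^7}^2\le C\|w\|\,\|w\|_{C^{14}}$ gives

$$\|Q(w,w)(t)\|_{C^6}\le C\|w(t)\|.\tag{3.5}$$

Take a smooth partition of unity in $\xi$ formed by the integer translates of one compactly supported function. Subdivide the piece at $n\in\mathbb Z^2$ by the same partition, scaled down by the factor $\langle n\rangle$. We obtain $1=\sum_\iota\chi_\iota$, where $\chi_\iota$ is a bump of width $O(\langle\xi_\iota\rangle^{-1})$ about a point $\xi_\iota$, and $\sum_\iota\langle\xi_\iota\rangle^{-5}<\infty$.

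Suppose that all derivatives of positive order of a symbol $m$ are $O(\langle\xi\rangle)$. On functions with spectrum in $\operatorname{supp}\chi_\iota$, the operator $m-m(\xi_\iota)$ is then bounded for $\|\cdot\|$, uniformly in $\iota$. Indeed, once cut off and rescaled to unit width, these symbols form a bounded family in $C_c^\infty$. This applies to $m_\pm+\psi_1$, and $\psi_1$ is itself a bounded operator.

Put $u_{\iota\pm}=\chi_\iota w_\pm$. The kernel of $\chi_\iota\rho_j\langle\xi\rangle^{-6}$ has $L^1$ norm $O(\langle\xi_\iota\rangle^{-5})$. Hence (3.3) and (3.5) give

$$\partial_tu_{\iota\pm}=m_\pm(t,\xi_\iota)u_{\iota\pm}+G_{\iota\pm},\qquad\|G_{\iota\pm}\|\le C\big(\|u_{\iota+}\|+\|u_{\iota-}\|+\langle\xi_\iota\rangle^{-5}\|w\|\big),$$

with $u_{\iota\pm}(0)=0$ and $\|u_{\iota\pm}(t)\|\le C\langle\xi_\iota\rangle^{-5}$. Also $\|w\|\le C\sum_{\iota,\pm}\|u_{\iota\pm}\|$, because $\rho_j^{-1}$ is convolution with a gamma distribution.

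(II) For large $\mu$ put $\Phi(t)=\mu\log(1+\int_0^tk)$. Under (A), move the $O(1)$ term into $G_{\iota\pm}$. The growth rate of $e^{-\Phi}u_{\iota\pm}$ is then
$$k\Big(n_\pm-\frac{\mu}{1+\int_0^tk}\Big),$$
and the bracket increases at rate at least $c\mu$. Use Duhamel's formula from $0$ while the bracket is negative, and from $T$ afterwards. The kernel is bounded by $e^{-c\mu(t-t')^2}$. Under (B), use Duhamel's formula from $0$, with kernel bounded by $Ce^{-c\mu(t-t')}$. In both cases

$$\sup_te^{-\Phi}\|u_{\iota\pm}\|\le e^{-\Phi(T)}\|u_{\iota\pm}(T)\|+C\mu^{-1/2}\sup_te^{-\Phi}\|G_{\iota\pm}\| .$$

Summing and absorbing the last term, we get $\|w(t)\|\le Ce^{\Phi(t)-\Phi(T)}$, with $C$ independent of $\mu$. Letting $\mu\to\infty$ gives $w=0$.

(III) By (3.4), condition (A) holds in cases (i) and (ii). In case (iii), choose $j$ with $|\xi\cdot\sigma_j|\ge c|\xi|$ and integrate over $|z|\le c/|\xi|$. This gives $\operatorname{Re}\psi\ge c|\xi|^\beta$ for large $\xi$, so (B) holds.

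In case (iv) we have $\ell\ge c|\xi|$ and, by Lemma 3.1,

$$\operatorname{Re}m_\pm\le-(1-k/k_*)\,\ell(\xi)+C\langle\xi\rangle^{1/2}.$$

If $M<k_*$, then by (2.6) $k$ is nondecreasing on an initial interval and at most $M$ after it. We use (A) on the first interval and (B) on the second. If $M=k_*$ and $k'(0)<0$, then $k(t)\le k_*-ct$. The integral in (B) is then at most $C\langle\xi\rangle^{1/2}(t-t')-c|\xi|(t-t')^2$, which is bounded above. $\square$

## 4 A continuum of equilibria for noise of Cauchy type

The main result of the paper is the following.

**Theorem 4.1 (Non-uniqueness of regular solutions)** *Suppose the noise is of Cauchy type and $M>k_*$. Then there is a continuum of regular solutions $v$, $2\pi$-periodic in $y_1$ and $y_2$, such that*

$$v_i(T,y)>k_i(T)\qquad\text{for all }y\in\mathbb R^2,\ i=1,2 .$$

*Thus, from every initial state at $s=0$, the corresponding Nash equilibria pay both companies strictly more than the Riccati equilibrium.*

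Choose $t_1<T$ with $k(t_1)>k_*$ and $k'(t_1)<0$. We shall take $w=0$ on $[0,t_1]$, so we move the origin of time to $t_1$. By (2.6) we may then assume that

$$k(0)>k_*,\qquad k'\le-c\ \text{ on }[0,T].\tag{4.1}$$

We work on $[0,T]\times\mathbb T^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, with real functions whose Fourier coefficients are continuous in $t$. Let $\Pi_N$ be the projection onto frequencies $|\xi|\le N$. Fix $\kappa=1/100$. For $0\le r\le2$, and $w$ of class $C^1$ in $t$, put

$$|f|_r=\sum_{\xi\in\mathbb Z^2}e^{r|\xi|^\kappa}\sup_t|\hat f(t,\xi)|,\qquad[w]_r=\sum_{\xi\in\mathbb Z^2}\langle\xi\rangle^{10}e^{r|\xi|^\kappa}\sup_t\big(|\hat w|+|\partial_t\hat w|\big).$$

Since $|\xi|^\kappa$ is subadditive, $|Q(w,\tilde w)|_r\le C[w]_r[\tilde w]_r$. Let $P_w=P-2Q(w,\cdot)$ be the linearization at $\bar v+w$. Our first lemma says that the linearized equation is solvable if no initial condition is imposed.

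**Lemma 4.2** *There is $\epsilon_0>0$ such that if $1\le r\le2$, $[w]_r\le\epsilon_0$ and $|f|_r<\infty$, then $P_wV=f$ has a solution on $[0,T]\times\mathbb T^2$, of class $C^1$ in $t$, with*

$$|\hat V|+|\partial_t\hat V|\le C|f|_r\,\langle\xi\rangle^3e^{-r|\xi|^\kappa}.$$

Proof. Put $\epsilon=[w]_r$ and $v=\bar v+w$. Let $\|\cdot\|_s$ be the norm of $L^2(0,T;H^s)$ and $(\cdot,\cdot)$ the inner product of $L^2$ in $(t,y)$. An operator has *order* $n$ if it is bounded from $H^s$ to $H^{s-n}$ for $|s|\le3$, uniformly in $t$.

If $m$ is a Lipschitz symbol and $\phi$ is a function, the commutator $[m,\phi]$ has Fourier kernel $(m(\xi)-m(\eta))\hat\phi(\xi-\eta)$. For the coefficients $\phi$ below, which are functions of $t$ up to $O(\epsilon)$, it therefore has order $0$ and norm $O(\epsilon)$.

(I) Put $b=(2D_1v_1,2D_2v_2)$, $p=2D_2v_1$, $q=2D_1v_2$, and

$$\Psi=1+\operatorname{Re}\psi_0,\qquad\mathcal X=\partial_t+\mathrm i\operatorname{Im}\psi_0-b\cdot\nabla-\tfrac12\operatorname{div}b,$$

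$$Ku=\Psi u+(q\,\partial_1u_2,\ p\,\partial_2u_1),\qquad H=\Psi^2-\tfrac12(\partial_1\,pq\,\partial_2+\partial_2\,pq\,\partial_1).$$

By Lemma 3.1, $\Psi$ and $\operatorname{Im}\psi_0$ are Lipschitz and $\Psi\ge c\langle\xi\rangle$. The scalar operators $\mathcal X$ and $H$ are skew-symmetric and symmetric, respectively. The adjoint $P_w^*$ equals $K-\mathcal X$ up to order $0$.

By the commutator bound, $(2\Psi-K)K-H$ and $[\mathcal X,K]$ have order $1$. Moreover $k^{-2}pq-4$ is $O(\epsilon)$, and so is its time derivative. Hence

$$[\mathcal X,k^{-2}H]=-2k'k^{-3}\Psi^2+(\text{order }2,\text{ with norm }O(\epsilon)).$$

Let $u\in C_c^\infty((0,T)\times\mathbb T^2;\mathbb R^2)$, and put $U=Ku$, $F=U-\mathcal Xu$. Then

$$\mathcal XU+Hu=2\Psi U-KF+Ru,\qquad\|Hu\|_{-1/2}\le C(\|U\|_{1/2}+\|u\|_{1/2}),$$

where $R$ has order $1$. Taking the inner product of the identity with $k^{-2}U$ gives

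$$2(\Psi U,k^{-2}U)-(k^{-2}Hu,\mathcal Xu)=(\mathcal XU,k^{-2}U)+(k^{-2}Hu,F)+(KF-Ru,k^{-2}U).$$

On the left, the first term is at least $c\|U\|_{1/2}^2$. The second equals $\frac12([\mathcal X,k^{-2}H]u,u)$, which is at least $(c-C\epsilon)\|u\|_1^2$ by (4.1). On the right,
$$|(\mathcal XU,k^{-2}U)|\le C\|U\|_0^2\le C\|u\|_{1/2}\|U\|_{1/2}.$$
So the right side is at most $C(\|U\|_{1/2}+\|u\|_{1/2})(\|F\|_{1/2}+\|u\|_{1/2})$. For small $\epsilon$ we obtain

$$\|u\|_1\le C\big(\|P_w^*u\|_{1/2}+\|u\|_{1/2}\big).$$

Now $\|u-\Pi_Nu\|_{1/2}\le N^{-1/2}\|u\|_1$. On the range of $\Pi_N$ the operator $P^*$ is an ordinary differential operator, and $u(0)=0$. Hence
$$\|\Pi_Nu\|_{1/2}\le C_N\|P^*u\|_0\le C_N\big(\|P_w^*u\|_0+C\epsilon\|u\|_1\big).$$
Choosing first $N$ large and then $\epsilon_0$ small, we get

$$\|u\|_1\le C\|P_w^*u\|_{1/2}.\tag{4.2}$$

(II) Let $W$ be the multiplier $e^{r|\xi|^\kappa}$. For $\xi,\eta\in\mathbb Z^2$,

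$$\big|e^{r|\xi|^\kappa-r|\eta|^\kappa}-1\big|\le C|\xi-\eta|\,\langle\eta\rangle^{\kappa-1}e^{r|\xi-\eta|^\kappa}.$$

Thus $WP_wW^{-1}-P_w$ and its adjoint have order $\kappa<\frac12$ and norm $O(\epsilon)$. After reducing $\epsilon_0$, (4.2) also holds for $WP_wW^{-1}$.

By the Hahn-Banach theorem there is $V$ with $P_wV=f$ and $\|WV\|_{-1/2}\le C\|Wf\|_{-1}\le C|f|_r$. The equation then bounds, in turn, $W\partial_tV$ in $L^2(0,T;H^{-3/2})$, $WV$ in $C([0,T];H^{-3/2})$ and $W\partial_tV$ in $C([0,T];H^{-5/2})$. This proves the lemma. $\square$

By (4.1) we can fix $\lambda_0>0$ with $2k(0)>\ell(\lambda_0,-1/\lambda_0)$. Put
$$g(\lambda)=\big(k_1(0)\lambda,\ k_2(0)/\lambda\big).$$
Let $\zeta(t)$ be the solution of $P\zeta=0$ which is independent of $y$ and has $\zeta(0)=g(\lambda_0)$. It satisfies $\zeta'=(a+2S)\zeta+2(k_1\zeta_2,k_2\zeta_1)$, so both its components stay positive.

The second lemma uses a pulse $V^1$ to switch on any linear solution close to $\zeta$, up to a very small error.

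**Lemma 4.3** *There is $\epsilon_1>0$ such that the following holds for all sufficiently small $\tau>0$ and all $r\in[1,2]$. Let $V$ be $C^1$ in $t$, with $PV=0$ on $I=[\tau,2\tau]$, and suppose that $\tilde V=V-\zeta$ satisfies*

$$|\hat{\tilde V}|+|\partial_t\hat{\tilde V}|\le\epsilon_1\langle\xi\rangle^3e^{-r|\xi|^\kappa}\qquad\text{on }[0,T].$$

*Then there are $V^1,V^2$, of class $C^1$ in $t$, such that*

(i) *$V^1=V^2=0$ for $t\le\tau$, while $V^1=0$ and $V^2=V$ for $t\ge2\tau$;*

(ii) *$|PV^1|_2+|PV^2-Q(V^1,V^1)|_2\le\exp(-\tau^{-3})$, with suprema taken over $I$;*

(iii) *$[V^1]_{r-d}+[V^2]_{r-d}\le Cd^{-C}+\exp(C\tau^{-3/10})$ for $0<d\le1$.*

Proof. Put $N=\tau^{-6}$, $\Lambda=N^5$ and $t_0=3\tau/2$. All constants below are independent of $\tau$.

(I) *A basis of solutions.* Fix $\xi$ and use the coordinates (3.2). Solve the homogeneous equation forwards from the value $(1,0)$ at time $\tau$, and divide by $\exp\int_\tau^tm_+$. Since $\operatorname{Re}m_-\le\operatorname{Re}m_+$ and $\Gamma$ is bounded, Duhamel's formula shows that the result is $(1,0)+O(\tau)$ on $I$, uniformly in $\xi$. Treat $(0,1)$ in the same way, backwards from $2\tau$ and with $m_-$. In the original coordinates, after multiplying by a constant, we obtain a basis

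$$e_\pm(t,\xi)=\operatorname{diag}\big(\sqrt{k_1(0)}\,\rho_2,\ \sqrt{k_2(0)}\,\rho_1\big)\,\big((1,\pm1)+O(\tau)\big),\qquad t\in I.$$

In this basis $P$ acts exactly as $\partial_t-m_\pm$. Its condition number is $O(\langle\xi\rangle^{1/2})$.

(II) *The pulse.* By (3.4) and Lemma 3.1, locally uniformly in $\lambda>0$,

$$\operatorname{Re}m_+\big(t_0,\Lambda(\lambda,-1/\lambda)\big)=\Lambda\big(2k(t_0)-\ell(\lambda,-1/\lambda)\big)+O(\Lambda^{1/2}).$$

For small $\tau$ this is positive on a fixed neighbourhood of $\lambda_0$, and negative at one fixed small and one fixed large value of $\lambda$. So it has zeros $\lambda_1<\lambda_0<\lambda_2$, which stay in a compact subset of $(0,\infty)\setminus\{\lambda_0\}$. Let $\xi^l$ be a lattice point nearest to $\Lambda(\lambda_l,-1/\lambda_l)$, $l=1,2$.

Within distance $2N$ of $\xi^l$ the function $m_+$ is a sum of a Lipschitz function and a bounded function of $\xi$, with uniform constants. In particular $\operatorname{Re}m_+(t_0,\xi^l)=O(1)$. Also $\partial_t\operatorname{Re}m_+(t,\xi^l)=2k'\operatorname{Re}(\rho_1\rho_2)$ lies between $-C\Lambda$ and $-c\Lambda$. Put $E_\xi(t)=\exp\int_{t_0}^tm_+(t',\xi)\,dt'$. For $|t-t_0|\le N^{-2}$ and $|\eta|\le N$ we get

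$$ce^{-C\Lambda(t-t_0)^2}\le|E_{\xi^l}|\le Ce^{-c\Lambda(t-t_0)^2},\qquad E_{\xi^l+\eta}=E_{\xi^l}\big(1+O(N^{-1})\big).\tag{4.3}$$

Let $\chi(t)$ be a smooth cutoff supported in $|t-t_0|\le N^{-2}$, equal to $1$ on the middle half of this interval, with $|\chi'|\le CN^2$. Define $A_l>0$ by
$$2A_l^2\Lambda^3\int\chi^2|E_{\xi^l}|^2\,dt=1.$$
By (4.3), $A_l\le C\Lambda^{-5/4}$. For real trigonometric polynomials $B_l=\Pi_NB_l$ with $|B_l|_0\le C$, to be chosen below, put

$$V^1=2\chi(t)\operatorname{Re}\sum_{l=1}^2A_l\sum_{|\eta|\le N}\hat B_l(\eta)\,E_{\xi^l+\eta}(t)\,e_+(t,\xi^l+\eta)\,e^{\mathrm i(\xi^l+\eta)\cdot y},$$

and $F=Q(V^1,V^1)$. The functions $V^1$, $\partial_tV^1$ and $F$ have frequencies at most $C\Lambda$, and their norms $|\cdot|_0$ are at most $\Lambda^C$. Since $\Lambda^\kappa=\tau^{-3/10}$, their norms $|\cdot|_2$ are at most $\exp(C\tau^{-3/10})$, even after any fixed number of $y$-derivatives. Only $\chi'$ contributes to $PV^1$, so (4.3) gives $|PV^1|_2\le e^{-cN}$.

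(III) *Low frequencies.* On $I$, let $\Pi_NV^2$ solve $P\,\Pi_NV^2=\Pi_NF$, starting from zero. We choose $B_1,B_2$ so that it equals $\Pi_NV$ at time $t_0+N^{-2}$, and hence on the rest of $I$.

Since $|\xi^l|$ and $|\xi^1\pm\xi^2|$ are at least $c\Lambda$, only products of a wave and a conjugate wave with the same $l$ contribute to $\Pi_NF$. For $\xi$ within distance $N$ of $\xi^l$ we have, with relative error $O(\tau)$,
$$\rho_1=(\Lambda\lambda_l)^{1/2}e^{\mathrm i\pi/4},\qquad\rho_2=(\Lambda/\lambda_l)^{1/2}e^{-\mathrm i\pi/4}.$$
Thus the two components of $e_+$ are a quarter period out of phase, and the mixed terms of $Q$ cancel to leading order. The squared terms give, for two such frequencies $\xi,\xi'$,

$$Q\big(e_+(t,\xi)e^{\mathrm i\xi\cdot y},\ \overline{e_+(t,\xi')e^{\mathrm i\xi'\cdot y}}\big)=\Lambda^3\big(g(\lambda_l)+O(\tau)\big)e^{\mathrm i(\xi-\xi')\cdot y}.$$

In the original coordinates, the propagator of $P$ at frequencies up to $N$ over a time at most $2N^{-2}$ differs from the identity by $O(N^{-1})$. By (4.3) and the choice of $A_l$, the condition to be met is therefore

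$$\Pi_N\big(B_1^2\,g(\lambda_1)+B_2^2\,g(\lambda_2)\big)+\mathcal R(B,B)=\Pi_NV(t_0+N^{-2}),\tag{4.4}$$

where $\mathcal R$ is a real bilinear map of norm $O(\tau)$ for the algebra norm $|\cdot|_0$. In this norm the right side is $g(\lambda_0)+O(\epsilon_1+\tau)$.

The vectors $g(\lambda_1),g(\lambda_2)$ are uniformly independent. Since $\lambda_1<\lambda_0<\lambda_2$, we have $g(\lambda_0)=\beta_1^2g(\lambda_1)+\beta_2^2g(\lambda_2)$ with $c\le\beta_l\le C$. Put $B_l=\beta_l+b_l$. In this basis (4.4) reads

$$2\beta_lb_l=-\Pi_N(b_l^2)-\mathcal R_l(\beta+b,\beta+b)+O(\epsilon_1+\tau),$$

where the last term does not depend on $b$. For small $\epsilon_1$ and $\tau$ the contraction principle gives a solution in a small ball whose radius is independent of $\tau$.

(IV) *High frequencies.* Let $|\xi|>N$. By (3.4), (4.1) and Lemma 3.1,

$$\partial_t\big(\operatorname{Re}m_\pm/k\big)=k'k^{-2}\operatorname{Re}\psi\le-c|\xi|.\tag{4.5}$$

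This has two consequences. First, $\operatorname{Re}m_\pm$ can change sign only from positive to negative. So $u'=m_\pm u+f$ has a solution on $I$ with $\sup|u|\le\int_I|f|$: start from zero at a maximum point of $\int_\tau^t\operatorname{Re}m_\pm$.

Second, let $u'=m_\pm u$ on an interval $I'$ of length $\tau/4$. By (4.5), either $\operatorname{Re}m_\pm\ge c\tau|\xi|$ on the first quarter of $I'$, or $\operatorname{Re}m_\pm\le-c\tau|\xi|$ on its last quarter. Hence $|u|\le e^{-c\tau^2|\xi|}\sup_{I'}|u|$ on the first or the last eighth of $I'$. A smooth cutoff on that eighth switches $u$ on or off, with an error in the equation of at most $C\tau^{-1}e^{-c\tau^2|\xi|}\sup_{I'}|u|$.

Expand $\hat F$ and $\hat V$ in the basis $e_\pm$. For each component of $\hat F$, take the bounded solution just described, switch it on in the first quarter of $I$ and switch it off in the last. This is possible because $F$ vanishes on both quarters. Switch on each component of $\hat V$ in the first quarter of $I$. Let $\hat V^2$ be the sum of the resulting terms, with the conjugate choice at $-\xi$. With $\Sigma_\xi=\sup_t(|\hat V|+|\hat F|)$ we have on $I$

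$$|\hat V^2|\le C\langle\xi\rangle^{1/2}\Sigma_\xi,\qquad|\widehat{PV^2}-\hat F|\le C\tau^{-1}\langle\xi\rangle^{1/2}e^{-c\tau^2|\xi|}\Sigma_\xi .$$

Extend $V^1,V^2$ as in (i). Since $\tau^2|\xi|\ge|\xi|^{2/3}\ge\tau^{-4}$, summing the second bound proves (ii). The first bound also holds for $|\xi|\le N$, by (III), and the equation gives $|\partial_t\hat V^2|\le C\langle\xi\rangle^2\Sigma_\xi$ on $I$. As $\sum_\xi\langle\xi\rangle^{15}e^{-d|\xi|^\kappa}\le Cd^{-C}$, we obtain (iii). $\square$

Proof of Theorem 4.1. For a small $\tau_0\in(0,T/2)$ put

$$\tau_n=2^{-n}\tau_0,\qquad r_n=1+2^{-n},\qquad\delta_n=\exp\big(-\tau_0^{-1}(4/3)^n\big).$$

Since $2^{3/10}<4/3$, we can take $\tau_0$ so small that, for all $n$, the bound in Lemma 4.3 (iii) with $\tau=\tau_n$ and $d=r_n-r_{n+1}$ is at most $\delta_n^{-0.01}$. We may also assume that $\exp(-\tau_n^{-3})\le\delta_n^2$.

(I) Starting from $w_0=0$, we construct functions $w_n$ which vanish for $t\le2\tau_n$ and satisfy

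$$[w_n]_{r_n}\le\sum_{j<n}\delta_j^{0.49},\qquad|f_n|_{r_n}\le\delta_n^{1.1},\qquad\text{where }f_n=Pw_n-Q(w_n,w_n).\tag{4.6}$$

Suppose $w_n$ is given. By (4.6), both $[w_n]_{r_n}$ and the norm $|\cdot|_{r_n}$ of
$$2Q(w_n,\zeta)-f_n/\delta_n$$
tend to zero with $\tau_0$, uniformly in $n$. Apply Lemma 4.2 with this right-hand side, and add $\zeta$ to the solution. The result $V_n$ satisfies $P_{w_n}V_n=-f_n/\delta_n$. In particular $PV_n=0$ for $t\le2\tau_n$. For small $\tau_0$, Lemma 4.3 applies to $V_n$ with $\tau=\tau_n$ and $r=r_n$. Put

$$w_{n+1}=w_n+\delta_n^{1/2}V^1+\delta_nV^2 .$$

This vanishes for $t\le\tau_n=2\tau_{n+1}$, and $[w_{n+1}-w_n]_{r_{n+1}}\le\delta_n^{0.49}$. For $t\ge2\tau_n$ we have $f_{n+1}=-\delta_n^2Q(V^2,V^2)$. For $t\le2\tau_n$,

$$f_{n+1}=\delta_n^{1/2}PV^1+\delta_n\big(PV^2-Q(V^1,V^1)\big)-2\delta_n^{3/2}Q(V^1,V^2)-\delta_n^2Q(V^2,V^2).$$

Hence $|f_{n+1}|_{r_{n+1}}\le C\delta_n^{1.48}\le\delta_n^{1.47}\le\delta_{n+1}^{1.1}$, which completes the induction.

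(II) The functions $w_n$ converge in the norm $[\cdot]_1$ to a solution $w$ of (3.1). The same is true after extending them by zero to the initial interval removed before (4.1). Thus $w$ and $\partial_tw$ are continuous together with all their $y$-derivatives. Differentiating the equation shows that $w$ is smooth in $t$ as well. So $v=\bar v+w$ is a regular solution.

We have $V_0=\zeta$, and the $V_n$ are uniformly bounded. Therefore

$$w(T,y)=\sum_{n\ge0}\delta_nV_n(T,y)=\delta_0\zeta(T)+O(\delta_0^{4/3}).$$

For small $\tau_0$ both components are strictly positive.

(III) The function $w$ must depend on $y$, since otherwise uniqueness for the Riccati system would give $w=0$. Equation (2.5) is invariant under translations in $y$, so the translates of $v$ form a continuum of solutions with the stated property. By Proposition 2.2 they give Nash equilibria, which are distinct because their payoffs differ. $\square$

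## 5 Examples

Suppose the companies are symmetric, in the sense that $\gamma_1/\alpha_1=\gamma_2/\alpha_2=k_0$. Then $k_1=k_2=k$ and $k'=k(a+3k)$. If $a+3k_0\ge0$, then $k$ is nondecreasing. Otherwise $k'<0$ throughout and $M=k_0$. Theorems 3.2 and 4.1 therefore answer Problem 2.4 completely for this case.

**Theorem 5.1** *Suppose the companies are symmetric, the noise is of Cauchy type and the Riccati solution exists on $[0,T]$. Then there is more than one regular solution if and only if*

$$\pi\min_{\lambda>0}\sum_{j=1}^2c_j\Big|\sigma_{1j}\lambda-\frac{\sigma_{2j}}\lambda\Big|\ <\ k_0\ <\ -\frac a3 .$$

**Example 5.2** Let $\alpha_i=\gamma_i=1$ and $T=1/4$. Let $\sigma_1=(1,-1)$ and $\sigma_2=(1,1)$, so that the first noise moves the companies in opposite directions and the second moves them together. For an intensity $\varepsilon\ge0$ put

$$\nu_2(dz)=\frac{\varepsilon}{100}\,\mathbf 1_{\{|z|<1/2\}}\frac{dz}{z^2},\qquad\nu_1=\nu_2+\varepsilon(\delta_{1/2}+\delta_{-1/2}),$$

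where $\delta_{\pm1/2}$ are unit point masses. Then

$$a=\int(z^4-2z^2)\,d\nu_1+\int(6z^2+4z^3+z^4)\,d\nu_2=-\frac{7\varepsilon}8+\frac{\varepsilon}{24}=-\frac{5\varepsilon}6 .$$

Since $k'\le3k^2$, the Riccati solution exists on $[0,T]$. For $\varepsilon>0$ the noise is of Cauchy type, with

$$k_*=\frac{\pi\varepsilon}{100}\min_{\lambda>0}\Big(\lambda+\frac1\lambda+\Big|\lambda-\frac1\lambda\Big|\Big)=\frac{\pi\varepsilon}{50}.$$

By Theorem 5.1, and Theorem 3.2 (ii) for $\varepsilon=0$, the Riccati solution is the only regular solution when $0\le\varepsilon\le18/5$ and when $\varepsilon\ge50/\pi$. For

$$\frac{18}5<\varepsilon<\frac{50}\pi$$

there is a continuum of others.

**Remark 5.3** Our uniqueness statements concern regular solutions, and not all Nash equilibria. For noise of Cauchy type the only case of Problem 2.4 left open is $M=k_*$ with $k'(0)\ge0$, which requires asymmetric companies. We also leave open the case where $k$ decreases somewhere and the noise has infinite activity and index below one.
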